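# Limits of efficient near-optimality tests for sparse approximation with an ℓ^p distortion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An $M$-term approximation is nearly optimal if every expansion that is at least as sparse and at least as accurate has almost the same coefficients. We study how well this can be checked when accuracy is measured by an $\ell^p$ norm. We work in $\mathbb R^N$ with $M\approx N^\alpha$, $\alpha<1/2$. The residual is assumed to be noise-like, and the dictionary to have nearly Gaussian low-order moments on the level sets of the residual. In this setting we give explicit tests for every $p\in[1,\infty]$ and prove that their bounds have the best possible exponents.

For $1<p<\infty$ the tests reach the rate that actually holds in a Gaussian dictionary. For $p=1$ they reach it only up to $M\approx N^{1/7}$, after which the Euclidean bound loses a factor $(M^7/N)^{1/5}$. For $p=\infty$ it loses a factor $\min(M^{3/2},N^{1/2})$. Unless NP $\subseteq$ BPP, no polynomial-time test reduces these losses by a power of $N$ on the whole class. Unconditionally, no low-degree polynomial certificate does so for a Gaussian dictionary. The lower bounds use approximations in which half of the coefficients are small.

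## 1. INTRODUCTION

A sparse approximation algorithm returns a decomposition $\mathbf y=\mathbf\Phi x+\mathbf e$, usually with no indication of whether a very different expansion would have done better. Gribonval, Figueras i Ventura and Vandergheynst [1] proposed to settle this afterwards, by bounding the distance from $x$ to all its competitors. For the mean square error their bound depends on the largest correlations between the residual and the atoms, so it is small even when the residual is a noise of large energy.

For other distortion measures, [1, Theorem 3] only gives a bound proportional to the size of the whole residual. Its constant is not explicit, and estimating it for distortions of practical interest is left open there. We ask how much of the quadratic theory can be recovered by an efficient test. We answer this for $\ell^p$ distortions, with sparsity measured by the number of terms, on the class of *regular* instances defined in Section 2.

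The true rates in Gaussian dictionaries are familiar: $\sqrt{M/N}$ for least absolute deviations [2] and $M/N$ for consistent reconstruction from quantized data [3], up to logarithms. Those results do not certify a given instance. Certification has mostly been studied for restricted isometry and null space conditions. These are hard to verify in the worst case [4, 5], and for random matrices there is evidence of a barrier at $M\approx\sqrt N$ [6, 7]. Our results differ in three ways:

- The difficulty occurs well below $\sqrt N$, where the restricted isometry property is easy to certify. It is caused by the distortion measure, and for $\ell^1$ it begins at $N^{1/7}$.
- The upper and lower exponents match for all $p\in[1,\infty]$ and all $\alpha<1/2$, for both the Euclidean and the maximum norm of the coefficient error.
- The same exponents appear in two models: all polynomial-time tests on regular instances, assuming NP $\not\subseteq$ BPP, and low-degree polynomial certificates for Gaussian dictionaries.

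Several of our tools are borrowed. Hiding a moment-matching law in a sparse direction is due to Diakonikolas, Kane and Stewart [8]. Technically the closest work is [9], on robust sparse mean estimation, which certifies moments through entrywise bounds and matches three moments for a lower bound. Laws that vary with an observed label appear in [10]. Our Hermite computation adapts one of Mao and Wein [11], the notion of polynomial certificate comes from [12], and the link between exact cover and sparse approximation goes back to Natarajan [13].

**Reading guide.** Section 2 contains the theorems and the explicit tests. Section 3 constructs the random sequence behind both computational lower bounds, and Section 4 proves the theorems. Two elementary lemmas are proved in the Appendix.

## 2. MAIN CONCEPTS AND RESULTS

Fix a rational $\alpha\in(0,1/2)$ and put
$$H=\lfloor N^\alpha\rfloor,\qquad M=2H,\qquad K=2M,\qquad L=\log N .$$
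The dictionary $\mathbf\Phi$ is a real $N\times J$ matrix with $N\le J\le N^2$. Statements are for large $N$, and "with high probability" means with probability $1-o(1)$. Constants $c,C>0$ may depend on the fixed parameters.

Let $\mathbf y=\mathbf\Phi x+\mathbf e$ with $\|x\|_0=M$, scaled so that $\|\mathbf e\|_\infty=1$. For $q\in\{2,\infty\}$, the distance to the farthest competitor is
$$\Delta_{p,q}:=\sup\{\|x'-x\|_q:\ \|x'\|_0\le M,\ \|\mathbf y-\mathbf\Phi x'\|_p\le\|\mathbf e\|_p\}.$$
A **test** is an algorithm that receives $(\mathbf\Phi,x,\mathbf e)$ and always returns an upper bound on $\Delta_{p,q}$, possibly $+\infty$.

Let $\varphi_i$ be the $i$-th row of $\mathbf\Phi$, and let $\operatorname{sign}(0)=1$. We define margins $t_i$ and signed rows $a_i$ by
$$(t_i,a_i)=\begin{cases}(|e_i|,\ \operatorname{sign}(e_i)\varphi_i),&p<\infty,\\ (1-|e_i|,\ -\operatorname{sign}(e_i)\varphi_i),&p=\infty.\end{cases}$$
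We number the samples so that $t_1\le\dots\le t_N$, and write $A=(a_{ij})$ for the matrix with rows $a_i$. The residual is **spread** if
$$\frac{i-1}{LN}\le t_i\le\frac{Li}{N}\qquad\text{for all }i. \tag{1}$$

Put $\beta=\max|a_{ij}|$. With $g$ a standard Gaussian vector, define the coherence of order $\ell$ on the first $m$ samples by
$$\nu_\ell(m):=\max_{j_1,\dots,j_\ell}\Big|\frac1m\sum_{i\le m}a_{ij_1}\cdots a_{ij_\ell}-\mathbb E\,g_{j_1}\cdots g_{j_\ell}\Big|.$$
An instance is **regular of order $r$** if its residual is spread and
$$\beta\le L,\qquad \nu_\ell(m)\le L^{\ell+1}/\sqrt m\qquad(1\le\ell\le r,\ 1\le m\le N). \tag{2}$$
For fixed $r$ this can be checked in polynomial time. The atoms of a regular instance have Euclidean norm close to $\sqrt N$.

### 2.1. Main theorems

We use the following rates. The rate $\tau_p$ is the one that holds in a Gaussian dictionary, and $\rho_{p,q}=\rho_{p,q}(M)$ is the one that can be certified.

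| | $\tau_p$ | $\rho_{p,\infty}$ | $\rho_{p,2}$ |
|---|---|---|---|
| $p=1$ | $\sqrt{M/N}$ | $\tau_1\max\{1,(M^7/N)^{1/10}\}$ | $\tau_1\max\{1,(M^7/N)^{1/5}\}$ |
| $1<p<\infty$ | $\sqrt{M/N}$ | $\tau_p$ | $\tau_p$ |
| $p=\infty$ | $M/N$ | $\min\{M^2/N,\ M/N^{2/3}\}$ | $\min\{M^{5/2}/N,\ M/\sqrt N\}$ |

The two rates differ by a power of $N$ when $p=\infty$, or when $p=1$ and $\alpha>1/7$. We call this the **hard regime**.

**Theorem 1 (What can be certified).** *For every $p\in[1,\infty]$ and $q\in\{2,\infty\}$, every instance that is regular of order 4 satisfies $\Delta_{p,q}\le L^C\rho_{p,q}$.*

**Theorem 2 (Polynomial-time tests).** *In the hard regime, fix $\varepsilon>0$ and $r\ge4$. There is a randomized polynomial-time reduction from Exact Cover by 3-Sets whose output, with high probability, is regular of order $r$ and satisfies, for both values of $q$:*

- *$\Delta_{p,q}\ge N^{-\varepsilon}\rho_{p,q}$ if an exact cover exists;*
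- *$\Delta_{p,q}\le N^{\varepsilon}\tau_p$ otherwise.*

*Hence, unless NP $\subseteq$ BPP, no polynomial-time test returns a value below $N^{-\varepsilon}\rho_{p,q}$ on all large instances that are regular of order $r$ and have $\Delta_{p,2}\le N^\varepsilon\tau_p$.*

Let $\operatorname{low}(x)$ be the Euclidean norm of the $H$ smallest nonzero coefficients of $x$.

**Theorem 3 (Gaussian dictionaries).** *Fix $\varepsilon>0$ and $q\in\{2,\infty\}$. Let $\mathbf e$ and $x$ be deterministic, with $\mathbf e$ spread and $\operatorname{low}(x)\le N^{-\varepsilon}\tau_p$. Let $\mathbf\Phi$ have independent standard Gaussian entries. Below, $P$ is a polynomial in these entries, whose coefficients may depend arbitrarily on $x$ and $\mathbf e$.*

*(a) With high probability, $N^{-\varepsilon}\tau_p\le\Delta_{p,q}\le N^\varepsilon\tau_p$.*

*(b) There is a $P$ of degree $O(L)$ with $\mathbb EP^2=o(1)$ such that $P\ge1$ on every dictionary with $\Delta_{p,q}>L^C\rho_{p,q}$.*

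*(c) In the hard regime there is $c>0$ with the following property. If $P$ has degree at most $N^c$, and $P\ge1$ on every dictionary with $\Delta_{p,q}\ge N^{-\varepsilon}\rho_{p,q}$, then $\mathbb EP^2\ge1-o(1)$. For this part it suffices that $\operatorname{low}(x)\le N^{-\varepsilon}\rho_{p,\infty}$.*

### 2.2. The meaning of these results

The bound of [1, Theorem 3] is at least $2\|\mathbf e\|_p$ divided by the $\ell^p$ norm of any atom. On regular instances it therefore never falls below $L^{-C}$. By contrast, $\rho_{p,\infty}$ is always a negative power of $N$. As in [1], a bound on $\Delta_{p,\infty}$ gives a test of the support: if every nonzero $|x_j|$ exceeds it, all competitors have the support and signs of $x$.

Outside the hard regime, Theorem 3(a) shows that a bound with a smaller exponent would be false. Inside it, a much smaller bound is typically true, and the obstacle is to prove it. The polynomial in (b) is a useful certificate, since the event $P<1$ implies the bound and has high probability. Part (c) says that, for a bound smaller by $N^\varepsilon$, the second moment of a low-degree certificate is asymptotically no better than that of the constant 1.

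The exponent $1/7$ has a simple informal explanation. The $\ell^1$ distortion is linear until a residual sample changes sign. At the true scale $\tau_1$, only about $m=\sqrt{MN}$ samples can do so. One must show that no sparse combination of atoms is concentrated on a few of these samples. Fourth-order coherences show this when $m\ge M^4$, that is, when $M^7\le N$.

### 2.3. Explicit tests

The following tests apply to any dictionary and any residual with $\|\mathbf e\|_\infty=1$. Following [1], $|\boldsymbol\psi|_K$ denotes the Euclidean norm of the $K$ largest entries of $\mathbf\Phi^T\boldsymbol\psi$.

**Proposition 1.** *Let $1\le m\le N$.*

*(a) Let $p=1$ and $u=(24+8K^2\nu_4(m))^{-1/2}$. Put $\psi_i=\operatorname{sign}(e_i)$ for $i>m$, and $\psi_i=0$ otherwise. If $K\nu_2(m)\le1/2$ and $|\boldsymbol\psi|_K\le mu/2$, then*
$$\Delta_{1,2}\le4t_m/u,\qquad\Delta_{1,\infty}\le4t_m\big(\beta+\sqrt K\nu_2(m)/u\big).$$

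*(b) Let $p=\infty$. If $K\nu_2(m)\le1/2$ and $K\beta\nu_1(m)\le1/4$, then*
$$\Delta_{\infty,2}\le\min\{8\beta\sqrt K\,t_m,\ 4\sqrt{t_m}\}.$$
*Moreover, for every $m'\le N$,*
$$\Delta_{\infty,\infty}\le2\beta t_{m'}+\sqrt K\big(\beta\nu_1(m')+\nu_2(m')\big)\Delta_{\infty,2}.$$

*(c) Let $1<p<\infty$ and $t_m>0$. Put $\psi_i=\operatorname{sign}(e_i)|e_i|^{p-1}$ and*
$$\Sigma=\frac{p-1}2\Big(\min_{t_m/2\le s\le2}s^{p-2}\Big)\big(N-m-KN\nu_2(N)-Km\nu_2(m)\big).$$
*If $\Sigma>0$ and $|\boldsymbol\psi|_K/\Sigma<t_m/(2\beta\sqrt K)$, then $\Delta_{p,2}\le|\boldsymbol\psi|_K/\Sigma$.*

### 2.4. Examples

Independent uniform noise, divided by its maximum modulus, is spread with high probability for each $p$. This follows from the usual linear bounds on uniform order statistics [14]. Together with an independent Gaussian dictionary it gives a regular instance with high probability (see Section 4.3).

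For $M\approx N^{1/4}$ the Euclidean rates are as follows.

| | true rate | certifiable rate |
|---|---|---|
| $p=1$ | $N^{-3/8}$ | $N^{-9/40}$ |
| $1<p<\infty$ | $N^{-3/8}$ | $N^{-3/8}$ |
| $p=\infty$ | $N^{-3/4}$ | $N^{-3/8}$ |

At this sparsity, the whole advantage of the uniform norm over the mean square error is lost when a certificate is required.

## 3. CORE ELEMENTS OF THE PROOFS

### 3.1. Feasible perturbations

For $\zeta\in\mathbb R^N$ put
$$F(\zeta)=\sum_i\big(|t_i-\zeta_i|^p-t_i^p\big)\quad(p<\infty),\qquad F(\zeta)=\max_i|1-t_i+\zeta_i|-1\quad(p=\infty).$$
The function $F$ is convex and $F(0)=0$. The expansion $x+\delta$ is at least as accurate as $x$ exactly when $F(A\delta)\le0$, and we then call $\delta$ *feasible*. For $p=1$,
$$F(\zeta)=-\sum_i\zeta_i+2\sum_i(\zeta_i-t_i)_+. \tag{3}$$

All our competitors are built in the same way. Suppose that $\operatorname{low}(x)\le w$. Let $\xi$ be the vector that cancels the $H$ smallest nonzero coefficients of $x$ and adds $w$ to one of the other nonzero coefficients, so that $\|\xi\|_2\le2w$. If $\delta_1$ uses at most $H$ atoms, all outside the support of $x$, then $x+\xi+\delta_1$ has at most $M$ terms. Hence
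$$F(A(\xi+\delta_1))\le0\quad\Longrightarrow\quad\Delta_{p,\infty}\ge w,\quad\Delta_{p,2}\ge\max\{w,\|\delta_1\|_2\}. \tag{4}$$

### 3.2. A feasible sequence with nearly Gaussian moments

We first need a law that has the first three Gaussian moments and is rarely large and positive.

**Lemma 1.** *Let $1\le S\le T$ and $T\ge2$. There is a random variable $Z$ with values in $\{-S,b,T\}$, for some $0\le b\le1/S$, such that $\mathbb EZ=\mathbb EZ^3=0$, $\mathbb EZ^2=1$, and*
$$\Pr(Z=T)\le\frac{2S}{T^3},\qquad\Pr(Z=-S)\ge\frac1{4S^2},\qquad\mathbb EZ^4\le3ST.$$

The proof is in Appendix A.1.

Assume now that we are in the hard regime. Let $Q=N^\gamma$ and $k=M/Q^4$, and put
$$\begin{aligned}p=1:&\quad T=(k^7/N)^{1/10},&&m_0=T\sqrt{kN}=k^4/T^4;\\ p=\infty:&\quad T=\min\{\sqrt k,\sqrt N/k\},&&m_0=k^2.\end{aligned}$$
In both cases $T\le\sqrt k$. We take $1/\gamma$ to be an integer so large that $12\gamma\le\varepsilon$ and that both $T$ and $N/m_0$ exceed $Q^{20}$. Define
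$$R=\frac{\rho_{p,2}(k)}Q=\frac{Tm_0}{NQ},\qquad w=\frac{\rho_{p,\infty}(k)}{Q^2}.$$
No exponent of $M$ in the table of rates exceeds $5/2$, so
$$R/\sqrt Q\ge N^{-\varepsilon}\rho_{p,2}(M),\qquad w\ge N^{-\varepsilon}\rho_{p,\infty}(M). \tag{5}$$

Let $h_\ell$ be the orthonormal Hermite polynomials. Their three-term recurrence gives $|h_\ell(s)|\le(1+|s|)^\ell$.

**Lemma 2.** *There are independent random variables $z_1,\dots,z_N$, with $|z_i|\le2\sqrt k$, such that:*

*(i) For every $\ell\ge1$, $\ \lambda_\ell:=\big(\sum_i(\mathbb Eh_\ell(z_i))^2\big)^{1/2}\le(L^3\sqrt k)^\ell$.*

*(ii) If $g\in\mathbb R^N$ is an independent standard Gaussian vector and $0\le w'\le2w$, then $F(Rz+w'g)\le-N^{-2}$ with probability at least $1-e^{-Q}$.*

**Proof.** *Construction.* We set $z_i=\tilde z_i+\eta_i$, where the $\tilde z_i$ are independent and the shifts $\eta_i$ are deterministic. Put $S_i=\min\{T,Tm_0/i\}$, so that
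$$\sum_iS_i\le(1+L)Tm_0,\qquad\sum_iS_i^2\le3T^2m_0.$$
For $i>Tm_0$, let $\tilde z_i$ be a standard Gaussian conditioned on $[-L,L]$. The other variables, and the shifts, depend on $p$.

For $p=1$ and $i\le Tm_0$, let $\tilde z_i$ have the law of Lemma 1 with $S=S_i$. All shifts equal $\eta=L^2\sqrt{k/N}$.

For $p=\infty$, put $m_1=\lceil MQ^2\rceil$ and $m_2=\min\{k^2,kN^{1/3}\}$, so that $m_1\le m_2\le m_0$.

- For $i\le m_1$, let $\tilde z_i=-Q^{-3}$ with probability $1/Q$, and $\tilde z_i=0$ otherwise.
- For $m_1<i\le m_0$, let $\tilde z_i=0$.
- For $m_0<i\le Tm_0$, let $\tilde z_i$ be the centered variable with values $-S_i$ and $1/S_i$. Its variance is 1.
- The shifts are $\eta_i=-\sqrt{k/m_2}$ for $i\le m_2$, and $\eta_i=0$ otherwise.

In both cases $|z_i|\le2T\le2\sqrt k$.

*Proof of (i).* Define $\tilde\lambda_\ell$ as $\lambda_\ell$, with $\tilde z$ in place of $z$. By Cauchy–Schwarz, a conditioned Gaussian has $|\mathbb Eh_\ell|\le2e^{-L^2/4}$ for every $\ell\ge1$. These variables contribute $o(1)$ to $\tilde\lambda_\ell$.

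For $p=1$, the remaining variables have $\mathbb Eh_\ell=0$ when $\ell\le3$. When $\ell\ge4$,
$$|\mathbb Eh_\ell(\tilde z_i)|\le(2T)^{\ell-4}\,\mathbb E(1+|\tilde z_i|)^4\le32(2T)^{\ell-4}S_iT.$$
They therefore contribute at most $C(2T)^{\ell-4}T^2\sqrt{m_0}=C(2T)^{\ell-4}k^2$.

For $p=\infty$, the indices $i\le m_0$ contribute at most $\sqrt k$ when $\ell=1$, and at most $2^\ell k$ when $\ell\ge2$. For $m_0<i\le Tm_0$ we have $\mathbb Eh_\ell=0$ when $\ell\le2$, and $|\mathbb Eh_\ell|\le4(2S_i)^{\ell-2}$ when $\ell\ge3$. These indices contribute at most $C(2T)^{\ell-2}k$.

Since $T\le\sqrt k$, we get $\tilde\lambda_\ell\le(C\sqrt k)^\ell$ in both cases. To add the shifts, use
$$h_\ell(s+\eta_i)=\sum_{j=0}^\ell\binom\ell j\sqrt{\frac{(\ell-j)!}{\ell!}}\ \eta_i^j\,h_{\ell-j}(s).$$
As $|\eta_i|\le1$ and $\sum_i\eta_i^2\le L^4k$, this gives $\lambda_\ell\le L^2\sqrt k+(1+C\sqrt k)^\ell$, which proves (i).

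*Proof of (ii).* For $m_0<i\le Tm_0$ we have $R/S_i=i/(NQ)$, and for $i>Tm_0$ we have $RL\le Li/(NQ)$. By (1),
$$R\tilde z_i\le t_i/2\quad\text{for every }i,\text{ except when }p=1\text{ and }\tilde z_i=T. \tag{6}$$

Let $p=\infty$. The definitions give $R\eta_i=-Qw$ for $i\le m_2$, while (1) gives $t_i/2\ge Qw$ for $i>m_2$. Hence $Rz_i\le t_i-Qw$ for every $i$. Also $|Rz_i|\le2RT\le2/Q$ and $Qw\le1/Q$. Except with probability $2Ne^{-Q^2/32}$ we have $\|g\|_\infty\le Q/4$, and then $F(Rz+w'g)\le-Qw/2\le-N^{-2}$.

Let $p=1$ and put
$$G=RN\eta=L^2R\sqrt{kN}=\frac{L^2m_0^2}{NQ}.$$
The linear term in (3) has expectation $-G$. Since $R\eta\le w$, the $i$-th positive part is at most
$$(R\tilde z_i-t_i/2)_++\big(w(1+2|g_i|)-t_i/2\big)_+.$$
By (6) and Lemma 1, the first terms have total expectation at most
$$\sum_iRT\,\frac{2S_i}{T^3}\le2(1+L)R\sqrt{kN}=o(G).$$
By (1), $\sum_i(s-t_i/2)_+\le s+2LNs^2$ for $s\ge0$. The $g_i$ are identically distributed, so the second terms have total expectation at most $C(w+LNw^2)=o(G)$. Thus $\mathbb EF(Rz+w'g)\le-G/2$.

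Finally, $F(Rz+w'g)$ is a sum of independent terms bounded in modulus by $R(|z_i|+2|g_i|)$. Their $d$-th absolute moments are at most $d!\,CR^2(CR\sqrt k)^{d-2}$ for $d\ge2$. By Bernstein's inequality [15] and $k\le\sqrt N$, the sum exceeds its mean by $R\sqrt{kN}=G/L^2$ with probability at most $e^{-ck}\le e^{-Q}$. Since $G\ge1$, (ii) follows. □

## 4. PROOF OF THE MAIN RESULTS

### 4.1. Proof of Proposition 1 and Theorem 1

Let $\delta$ be feasible and $K$-sparse. Put $\zeta=A\delta$ and $E_m=\frac1m\sum_{i\le m}|\zeta_i|$. Expanding the powers and using $\|\delta\|_1\le\sqrt K\|\delta\|_2$ gives
$$\Big|\frac1m\sum_{i\le m}\zeta_i^\ell-\|\delta\|_2^\ell\,\mathbb Eg_1^\ell\Big|\le K^{\ell/2}\nu_\ell(m)\|\delta\|_2^\ell. \tag{7}$$
Comparing $\delta_j$ with $\frac1m\sum_{i\le m}a_{ij}\zeta_i$ gives
$$\|\delta\|_\infty\le\beta E_m+\sqrt K\nu_2(m)\|\delta\|_2. \tag{8}$$

*Part (a).* By Hölder's inequality, $(\frac1m\sum_{i\le m}\zeta_i^2)^3\le E_m^2\cdot\frac1m\sum_{i\le m}\zeta_i^4$. With (7), this yields $E_m\ge u\|\delta\|_2$. The $i$-th term of $F(\zeta)$ is at least $|\zeta_i|-2t_m$ for $i\le m$, and at least $-\zeta_i$ for $i>m$. Therefore
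$$0\ge mE_m-2mt_m-|\boldsymbol\psi|_K\|\delta\|_2\ge mE_m/2-2mt_m.$$
So $E_m\le4t_m$, and both bounds follow, the second by (8).

*Part (b).* Feasibility gives $\zeta_i\le t_i$. Writing $|\zeta_i|=2(\zeta_i)_+-\zeta_i$, we obtain for every $m'$
$$E_{m'}\le2t_{m'}+\sqrt K\nu_1(m')\|\delta\|_2. \tag{9}$$
Together with (8), this proves the bound on $\Delta_{\infty,\infty}$. By (7), $\|\delta\|_2^2\le2\|\zeta\|_\infty E_m$. Since $\|\zeta\|_\infty\le\beta\sqrt K\|\delta\|_2$, we get $\|\delta\|_2\le2\beta\sqrt KE_m$, and (9) then gives $E_m\le4t_m$. This proves the first bound on $\Delta_{\infty,2}$. The second follows by using $\|\zeta\|_\infty\le2$ instead.

*Part (c).* Suppose that $\|\delta\|_2>|\boldsymbol\psi|_K/\Sigma$. By convexity we may shrink $\delta$, keeping this inequality and feasibility, until $\|\delta\|_2\le t_m/(2\beta\sqrt K)$. Then $\|\zeta\|_\infty\le t_m/2$. Use the tangent line for $i\le m$, Taylor's formula for $i>m$, and (7). This gives
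$$F(\zeta)/p\ge-|\boldsymbol\psi|_K\|\delta\|_2+\Sigma\|\delta\|_2^2>0,$$
a contradiction. This proves Proposition 1.

Now assume regularity. Every tail sum $\sum_{i>m}a_i$ has entries at most $2L^2\sqrt N$ in modulus. By Abel summation, $|\boldsymbol\psi|_K\le2L^2\sqrt{KN}$ in both (a) and (c).

- For $1<p<\infty$, take $m=\lfloor N/2\rfloor$. Then $t_m\ge1/(3L)$ and $\Sigma\ge L^{-C}N$, and (c) applies because $\alpha<1/2$.
- For $p=\infty$, apply (b) with $m=\lceil16K^2L^6\rceil$ and $m'=\lceil\min\{M^2,MN^{1/3}\}\rceil$.
- For $p=1$, take $m=\lceil L^6\max\{\sqrt{MN},(M^3N)^{2/5}\}\rceil=\lceil L^6N\rho_{1,\infty}\rceil$. Then $N^cK^2\le m\le N$ and $u\ge cL^{-3}\min\{1,m^{1/4}/K\}$. Hence $mu\ge cL^3\sqrt{MN}$, and (a) applies. Moreover $1/u\le L^C\max\{1,(M^7/N)^{1/10}\}$ and $\sqrt K\nu_2(m)/u\le L^C$.

In each case the resulting bound is at most $L^C\rho_{p,q}$. □

### 4.2. Proof of Theorem 2

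**The reduction.** We are given triples $C_1,\dots,C_{Q-1}$ in a set of $3(s-1)$ points. Deciding whether $s-1$ of them cover the set is NP-complete [16]. By repeating triples we may assume that $Q$ is large and $Q\ge s+1$. Put $N=Q^{1/\gamma}$ and $J=2N$. Take the residual $(1,2,\dots,N)/N$, which is spread. Let $x$ have $H$ coefficients equal to 1 and $H$ equal to $N^{-2}$, so that $\operatorname{low}(x)\le w$.

Outside the support of $x$, choose $Q$ disjoint blocks of $B=\lfloor H/s\rfloor$ indices. Let $f_1,\dots,f_Q$ be their indicator vectors, scaled to unit norm. Let $\Pi$ be the orthogonal projection onto
$$W=\Big\{\sum_j\omega_jf_j:\ \sum_{j<Q:\ o\in C_j}\omega_j=\omega_Q\ \text{ for every point }o\Big\}.$$
Take independent copies $z^{(1)},\dots,z^{(Q)}$ of the sequence in Lemma 2, and independent standard Gaussian vectors $g_i\in\mathbb R^J$. The signed rows of the dictionary are
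$$a_i=(I-\Pi)g_i+\sum_{j=1}^Qz_i^{(j)}\,\Pi f_j. \tag{10}$$

**Regularity.** The entries of $\Pi f_j$ are at most $B^{-1/2}$ in modulus, and $k/B\le4Q^{-3}$. So every partial sum of the second term in (10) has entries at most 1 in modulus.

If the $z_i^{(j)}$ were standard Gaussian, $a_i$ would be a standard Gaussian vector. Fix a monomial of degree at most $r$, and replace the $z_i^{(j)}$ by Gaussians one at a time. At each step, the expectation of the monomial over all other variables is a polynomial in the variable being replaced. The coefficient of $h_d$ in this polynomial is $O(B^{-d/2})$. By Cauchy–Schwarz and Lemma 2(i), the total change of expectation over the rows $i\le m$ is at most
$$CQ\sqrt m\sum_{d=1}^rB^{-d/2}\lambda_d\le CL^3Q^{-1/2}\sqrt m=o(\sqrt m).$$

Condition each row on having all entries at most $L/2$ in modulus. This excludes an event of probability $e^{-cL^2}$ and changes the expectations by $N^{-\omega(1)}$. By Hoeffding's inequality, the sum of a monomial of degree $\ell$ over $i\le m$ deviates from its mean by more than $L^{\ell+1}\sqrt m/4$ with probability at most $e^{-cL^2}$. There are polynomially many such sums. So (2) holds with high probability, with a factor 2 to spare.

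**When a cover exists.** Let $I$ consist of $Q$ and the indices of the cover, and put $\delta_1=\frac Rs\sum_{j\in I}f_j$. This vector lies in $W$, has at most $H$ nonzero entries, and has norm $R/\sqrt s\ge R/\sqrt Q$. Since $\Pi\xi=0$,
$$A(\xi+\delta_1)=\frac1s\sum_{j\in I}\big(Rz^{(j)}+\|\xi\|_2\,g\big),$$
where $g$ is standard Gaussian and independent of the $z^{(j)}$. By convexity and Lemma 2(ii), $F(A(\xi+\delta_1))\le-N^{-2}$ with probability at least $1-Qe^{-Q}$. Now apply (4) and (5).

**When no cover exists.** By Theorem 1, $\Delta_{p,\infty}<1$, so every competitor keeps the $H$ atoms with coefficient 1. The direction of $x'-x$ therefore lies in the set $\mathcal V$ of $K$-sparse unit vectors with at most $H$ nonzero entries in the blocks.

For $v\in\mathcal V$, write $\Pi v=\sum_j\omega_jf_j$ and $\sigma=\|(I-\Pi)v\|_2$. Then $\sum_j|\omega_j|\le\sqrt Q$, and
$$\langle a_i,v\rangle=\sigma Y_i+\sum_j\omega_jz_i^{(j)}, \tag{11}$$
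where $Y_i$ is an independent standard Gaussian variable. Put $\kappa=Q^{-3}$.

**Lemma 3.** *If there is no exact cover, then every $v\in\mathcal V$ has $\sigma\ge\kappa$, or $\omega_j\le-\kappa$ for some $j$.*

The proof is in Appendix A.2. We will find $R_0\le Q^9\tau_p$ such that, with high probability,
$$F(R_0Av)\ge1/N\qquad\text{for all }v\in\mathcal V. \tag{12}$$
By convexity, this implies $\Delta_{p,2}\le R_0\le N^\varepsilon\tau_p$.

*The case $p=\infty$.* The first $m_1$ rows are identically distributed, and the shifts contribute at most $Q^{-9}$ to (11). If $\sigma\ge\kappa$, consider the event that $Y_i\ge1$ and all the $\tilde z_i^{(j)}$ vanish. If $\omega_j\le-\kappa$, consider the event that $Y_i\ge0$ and only the $j$-th of these variables is nonzero. In both cases
$$\Pr\big(\langle a_i,v\rangle\ge Q^{-6}/2\big)\ge\frac1{6Q}.$$

We use the $\epsilon$-net theorem [17]. For a class of VC dimension $V$, an independent sample of size $C\epsilon^{-1}(V\log(1/\epsilon)+L)$ meets every set of measure at least $\epsilon$, with probability at least $1-1/N$. Halfspaces with $K$-sparse normals have VC dimension $O(KL)$, so $m_1\ge MQ^2$ rows suffice. Thus for every $v\in\mathcal V$, some $i\le m_1$ has $\langle a_i,v\rangle\ge Q^{-6}/2$. Since $t_i\le2LMQ^2/N$, (12) holds with $R_0=Q^9M/N$.

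*The case $p=1$.* Put $R_0=Q^7\sqrt{M/N}$ and $\theta=R_0\kappa$. The mean of (11) has modulus at most $\eta\sqrt Q\le\sqrt{M/N}\le\kappa/4$. We claim that
$$\sum_i\mathbb E\big(R_0\langle a_i,v\rangle-t_i\big)_+\ge cN\theta^2/L=cQ^8M/L. \tag{13}$$
The variables $Y_i$ and $\tilde z_i^{(j)}$ are centered and independent. By Jensen's inequality, we may keep any one of them and replace the others by zero.

If $\sigma\ge\kappa$, keep $Y_i$. Each row $i\le N\theta/(4L)$ has $t_i\le\theta/4$, and contributes at least $\Pr(Y_i\ge1)\,\theta/2$. This gives (13).

If $\omega_j\le-\kappa$, keep $\tilde z_i^{(j)}$, and put
$$i_1=\sqrt{\frac{N\theta Tm_0}{4L}}=\frac{Q^3m_0}{2\sqrt L}.$$
Then $2m_0\le i_1\le\min\{N,Tm_0\}$. For $i_1/2\le i\le i_1$ we have $S_i=Tm_0/i\ge1$ and $t_i\le\theta S_i/4$. By Lemma 1, such a row contributes at least
$$\frac1{4S_i^2}\cdot\frac{\theta S_i}2=\frac{\theta\,i}{8Tm_0}.$$
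Summing over these rows gives (13) again.

The linear term in (3) has expectation at least $-R_0\sqrt{MN}=-Q^7M$. Hence $\mathbb EF(R_0Av)\ge cQ^8M/L$ for every $v\in\mathcal V$.

Each term of $F$ is 1-Lipschitz and vanishes at zero. Symmetrization and contraction [15], with independent random signs $\epsilon_i$, give
$$\mathbb E\sup_{v\in\mathcal V}\big|F(R_0Av)-\mathbb EF(R_0Av)\big|\le4R_0\sqrt K\ \mathbb E\Big\|\sum_i\epsilon_ia_i\Big\|_\infty\le CQ^7M\sqrt L.$$
The last step uses that the entries of $A$ are uniformly subgaussian. Markov's inequality now proves (12).

**Finite precision.** The rows (10) can be sampled in polynomial time to accuracy $N^{-10}$, up to an event of probability $o(1)$. This perturbation preserves (2), and changes each value of $F$ used above by at most $N^{-5}$. Both conclusions therefore survive.

A test as in the last sentence of the theorem would distinguish the two cases, and so would put Exact Cover by 3-Sets in BPP. □

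### 4.3. Proof of Theorem 3

The matrix $A$ is obtained from $\mathbf\Phi$ by a fixed signed permutation of the rows. It is thus standard Gaussian, and we regard $P$ as a polynomial in $A$.

**Part (b).** Let $d=\lceil L\rceil$. Write each inequality in (2), for $\ell\le4$ and each choice of indices, as $|X|\le1$. Here $X$ is a polynomial of some degree $\ell\le4$, with $L^2$ norm at most $CL^{-\ell}$. Gaussian hypercontractivity gives $\|X\|_{L^{4d}}\le(4d)^{\ell/2}\|X\|_{L^2}\le CL^{-1/2}$.

The polynomial $P=\sum X^{2d}$ therefore has $\|P\|_{L^2}\le N^C(CL^{-1/2})^{2d}=o(1)$. It is at least 1 on every instance that is not regular, so Theorem 1 gives (b). This also shows that Gaussian instances are regular with high probability.

**Part (a), upper bound.** Outside the hard regime, apply Theorem 1. Inside it, apply the proof of (12) with $\Pi=0$, and with $\mathcal V$ the set of all $K$-sparse unit vectors. Then $\sigma=1$, so Lemma 3 is not needed.

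**Part (a), lower bound.** In this part we use (4) with $w=N^{-\varepsilon}\tau_p$. Fix a set $U$ of $H$ atoms outside the support of $x$.

Let $p=\infty$ and $m=\lfloor H/4\rfloor$. Let $\delta_1$ be the vector of least norm supported on $U$ such that $\langle a_i,\xi+\delta_1\rangle=0$ for $i\le m$. With high probability an $m\times H$ Gaussian matrix has smallest singular value at least $\sqrt H/4$, and $\|\delta_1\|_2\le Cw$. The other rows are independent of $\delta_1$. So with high probability $|\langle a_i,\xi+\delta_1\rangle|\le CLw\le t_i$ for all $i>m$, and $\xi+\delta_1$ is feasible.

Let $p<\infty$ and $\psi_i=t_i^{p-1}$, with $0^0=1$. Then $\|\psi\|_2\ge L^{-C}\sqrt N$. Let $v$ be the normalized restriction of $\sum_i\psi_ia_i$ to $U$, and put $\zeta=A(\xi+wv)$. The component of $Av$ along $\psi$ has the chi law with $H$ degrees of freedom, and its orthogonal component is standard Gaussian in $\psi^\perp$. With high probability, therefore,
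$$\langle\psi,\zeta\rangle\ge L^{-C}w\sqrt{MN},\qquad\|\zeta\|_\infty\le b:=3Lw.$$
Treating the cases $t_i\ge2b$ and $t_i<2b$ separately shows that
$$|t_i-\zeta_i|^p-t_i^p+p\psi_i\zeta_i\le Cb^2/\max\{t_i,b\}.$$
By (1), these errors sum to at most $C(b+L^2Nb^2)=o(\langle\psi,\zeta\rangle)$. So $F(\zeta)<0$.

**Part (c).** We return to the parameters of Section 3.2, and let $P$ have degree at most $D=\lfloor\sqrt Q\rfloor$. By (5), $\operatorname{low}(x)\le w$.

Choose a uniformly random set of $H$ atoms outside the support of $x$, and let $v$ be its indicator vector scaled to unit norm. Consider the planted dictionary with rows
$$a_i=(I-vv^T)g_i+z_iv,$$
and write $\mathbb E_*$ for expectation under this law. We have $A(\xi+Rv)=Rz+\|\xi\|_2\,g$, with $g$ an independent standard Gaussian vector. By Lemma 2(ii), (4) and (5), $P\ge1$ outside an event of probability $e^{-Q}$.

Expanding $P$ in Hermite polynomials gives $|P(A)|\le\|P\|_{L^2}\big((1+NJ)(1+\beta)\big)^D$, where the norm is taken under the Gaussian law. Hence $\mathbb E_*P^2\le N^{CD}\|P\|_{L^2}^2$. By Cauchy–Schwarz,
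$$\mathbb E_*P\ge1-e^{-Q}-N^{CD}e^{-Q/2}\|P\|_{L^2}. \tag{14}$$

It remains to bound the norm $\Lambda$ of the functional $P\mapsto\mathbb E_*P$ on polynomials of degree at most $D$. For $u\in\mathbb R^J$,
$$\mathbb E_*\big[e^{\langle a_i,u\rangle-\|u\|_2^2/2}\mid v\big]=\mathbb E\,e^{z_i\langle v,u\rangle-\langle v,u\rangle^2/2}.$$
Comparing coefficients, a multivariate Hermite polynomial $h_{\mathbf n}$ of degree $\ell$ satisfies
$$\mathbb E_*[h_{\mathbf n}(a_i)\mid v]=\sqrt{\ell!/\mathbf n!}\ v^{\mathbf n}\ \mathbb Eh_\ell(z_i).$$
Let $v'$ be an independent copy of $v$. The rows are independent given $v$, so the multinomial theorem yields
$$\Lambda^2=\sum_{d\le D}b_d\,\mathbb E\langle v,v'\rangle^d,\qquad\text{where}\quad\sum_db_ds^d=\prod_i\Big(1+\sum_{\ell\ge1}(\mathbb Eh_\ell(z_i))^2s^\ell\Big).$$

The variable $H\langle v,v'\rangle$ is hypergeometric. Its factorial moments are at most 1, because $H^2\le J-M$. Its $d$-th moment is thus at most the $d$-th Bell number, which is at most $d^d$. By Lemma 2(i),
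$$\Lambda^2\le\exp\Big(\sum_{\ell\ge1}\lambda_\ell^2(D/H)^\ell\Big)\le\exp\Big(\sum_{\ell\ge1}(2L^6D/Q^4)^\ell\Big)=1+o(1).$$
Since $N^{CD}e^{-Q/2}=o(1)$, (14) gives $\|P\|_{L^2}\ge1-o(1)$. □

## 5. DISCUSSION AND CONCLUSION

On regular instances, the rate that [1] obtains for the mean square error extends to every $1<p<\infty$. For the absolute error it can be certified up to $M\approx N^{1/7}$. Beyond that point, and at every polynomial sparsity for the uniform norm, efficient tests lose a power of $N$ in the two models we considered. The tests of Proposition 1 achieve the best exponents using moments of order at most four. Assuming regularity of any higher fixed order does not help.

The results have three limits. Theorem 2 is a worst-case statement over regular instances, and Theorem 3(c) concerns only polynomial certificates, so hardness for all efficient tests on Gaussian dictionaries is not proved. The lower bounds concern the distance to competitors and use approximations with many small coefficients. When all coefficients are large, a test aimed only at the support may do better. Finally, we have not treated $M\ge\sqrt N$, or sparsity measures other than the number of terms.

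## A. APPENDIX

### A.1. Proof of Lemma 1

Put $b=(T-S)/(ST-1)$, which lies in $[0,1/S]$. Give the points $-S$, $b$ and $T$ the respective weights
$$\frac{1+bT}{(S+b)(S+T)},\qquad\frac{ST-1}{(S+b)(T-b)},\qquad\frac{1-Sb}{(T+S)(T-b)}.$$
These are nonnegative. They are the Gaussian expectations of the three Lagrange polynomials, so they define a probability law with mean 0 and variance 1. Since $(Z+S)(Z-b)(Z-T)=0$, taking expectations gives $\mathbb EZ^3=T-S-b(ST-1)=0$.

Next,
$$1-Sb=\frac{S^2-1}{ST-1}\le\frac ST,\qquad1+bT=\frac{T^2-1}{ST-1}\ge\frac TS.$$
Together with $(T+S)(T-b)\ge T^2/2$ and $(S+b)(S+T)\le4ST$, these give the two probability bounds. Finally, $\mathbb EZ^4\le S^2\,\mathbb EZ^2+T^4\Pr(Z=T)\le3ST$. □

### A.2. Proof of Lemma 3

Suppose that $\sigma<\kappa$ and that $\omega_j>-\kappa$ for all $j$. Call a block *full* if $v$ has fewer than $B/(2Q)$ zeros in it. There are at most $s$ full blocks, because $Q\ge s+1$ and $B\ge2s$ give
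$$(s+1)\Big(1-\frac1{2Q}\Big)B\ge\Big(s+\frac12\Big)B\ge s(B+1)>H.$$
If block $j$ is not full, its zeros contribute at least $\omega_j^2/(2Q)$ to $\sigma^2$. Hence $|\omega_j|\le\kappa\sqrt{2Q}$.

Since $\sum_j\omega_j^2=1-\sigma^2\ge1/4$, some $\omega_j$ is at least $1/(2\sqrt Q)$. If $j<Q$, the equation defining $W$ at a point of $C_j$ gives $\omega_Q\ge\omega_j-Q\kappa$. In either case $\omega_Q\ge1/(4\sqrt Q)$, so block $Q$ is full.

By the same equations, every point lies in a triple $C_j$ with $\omega_j\ge1/(4Q^{3/2})>\kappa\sqrt{2Q}$. The blocks of these triples are full, so there are at most $s-1$ of them. They cover all $3(s-1)$ points, and therefore form an exact cover. □

## B. REFERENCES

[1] R. Gribonval, R. M. Figueras i Ventura, and P. Vandergheynst, "A simple test to check the optimality of a sparse signal approximation," *Signal Processing*, vol. 86, no. 3, pp. 496–510, 2006.

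[2] A. Belloni and V. Chernozhukov, "ℓ1-penalized quantile regression in high-dimensional sparse models," *Annals of Statistics*, vol. 39, 2011.

[3] L. Jacques, "Error decay of (almost) consistent signal estimations from quantized Gaussian random projections," arXiv:1406.0022.

[4] A. M. Tillmann and M. E. Pfetsch, "The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing," arXiv:1205.2081.

[5] J. Weed, "Approximately certifying the restricted isometry property is hard," arXiv:1704.00468.

[6] T. Wang, Q. Berthet, and Y. Plan, "Average-case hardness of RIP certification," arXiv:1605.09646.

[7] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, "The average-case time complexity of certifying the restricted isometry property," arXiv:2005.11270.

[8] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *Proc. FOCS*, 2017.

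[9] I. Diakonikolas, D. M. Kane, S. Karmalkar, A. Pensia, and T. Pittas, "Robust sparse mean estimation via sum of squares," arXiv:2206.03441.

[10] A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna, "Computational-statistical gaps in Gaussian single-index models," in *Proc. COLT*, 2024.

[11] C. Mao and A. S. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081.

[12] P. K. Kothari, S. S. Vempala, A. S. Wein, and J. Xu, "Is planted coloring easier than planted clique?," arXiv:2303.00252.

[13] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM Journal on Computing*, vol. 24, no. 2, pp. 227–234, 1995.

[14] G. R. Shorack and J. A. Wellner, *Empirical Processes with Applications to Statistics*, Wiley, 1986.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[16] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

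[17] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *Journal of the ACM*, vol. 36, no. 4, pp. 929–965, 1989.
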